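# The Depth Limit for the Asymptotic Singular Value Distribution of Linear Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The singular values of a zero-padded convolutional layer on $n\times n$ images are asymptotically distributed as those of its spectral density. A fixed number $M$ of layers is described in the same way by the product of the densities. We ask how fast $M$ may grow with $n$. For arbitrary filters the answer is $M=o(n)$. For single-channel $3\times3$ filters with independent complex Gaussian weights, we prove that the description remains valid for $M=o(n^{4/3})$ and fails at $M=\lfloor\varepsilon n^{4/3}\rfloor$ for every small $\varepsilon>0$. More precisely, the expected Kolmogorov distance between the two distributions is of order $M^{3/4}/n$ for $n\le M\le cn^{4/3}$. The failure occurs because the padding converts many modes from one frequency band to another.

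## 1 Introduction

The singular values of a linear convolutional network determine how it amplifies signals and gradients. With circular padding they are given by a Fourier transform [2]. With zero padding each layer is a doubly Toeplitz matrix, and Yi [1] describes its singular values through its spectral density. Section 8.3 of [1] proposes to study $M$ layers through the product of their densities. The justification is a theorem on products of Toeplitz matrices [3], in which $M$ is fixed and the image size $n$ tends to infinity.

In a deep network, however, $M$ can exceed $n$. Each $3\times 3$ layer differs from its circular approximation by a matrix of rank $O(n)$, so a standard rank count covers $M=o(n)$. Repeated shifts show that this is optimal for arbitrary filters. At random initialization a signal spreads diffusively, which suggests that the description might last until $M$ is of order $n^2$. We show that the limit lies strictly between these two scales.

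To our knowledge, the rank count is the best previous result on this question. The refinements to individual singular values [4, 5] concern a fixed limiting distribution, and the comparison of paddings in [6] concerns the norm of one layer. Boundary corrections in products of banded Toeplitz matrices are studied algebraically in [7]. Work on randomly initialized deep convolutional networks treats signal and gradient statistics [8, 9] or the tangent kernel [10]. Singular value distributions at growing depth are known for products of dense Gaussian matrices [11], whose unitary invariance has no counterpart here.

**Our Contributions.** We consider one complex channel and $3\times3$ filters with independent Gaussian weights.

- We prove that the product of the spectral densities gives the correct singular value distribution for all $M=o(n^{4/3})$. This includes depths at which every receptive field covers the whole image.
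- We prove that a zero-padded boundary can convert order $M^{3/4}$ modes between two disjoint frequency bands, at a cost of only $e^{O(\sqrt M)}$ in amplitude.
- We deduce a matching lower bound. With probability bounded away from zero, order $nM^{3/4}$ singular values lie far above the entire predicted spectrum.

Notations and the classical results that we use are collected in Section 5.

## 2 Deep Linear Convolutional Networks

### 2.1 Randomly Initialized Layers

For $t=1,\dots,M$, layer $t$ has weights $f_{t,k}$, $k\in\{-1,0,1\}^2$. Its spectral density and its zero-padded transformation matrix are
$$F_t(\omega)=\sum_k f_{t,k}e^{ik\cdot\omega},\qquad T_t=[f_{t,x-y}]_{x,y\in\{0,\dots,n-1\}^2}.$$
Put $F=F_M\cdots F_1$ and $T=T_M\cdots T_1$. With $\mu$ the uniform probability measure on $[-\pi,\pi]^2$, the error of the spectral density description is
$$D_{n,M}=\sup_{v\ge0}\Big|\,n^{-2}\#\{j:\sigma_j(T)\le v\}-\mu\{\omega:|F(\omega)|\le v\}\Big|.$$

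Unless stated otherwise, the weights are i.i.d. centered circular complex Gaussians. This is a standard initialization of complex-valued networks [12]. Since $D_{n,M}$ does not depend on the variance, we choose the variance so that $\mathbb E\log|F_t(\omega)|=0$.

Separating real and imaginary parts gives a real two-channel network in the setting of [1]. This doubles every multiplicity and leaves $D_{n,M}$ unchanged.

### 2.2 Boundary Representation

Let $L_t$ be convolution by the $t$-th filter on $\ell^2(\mathbb X)$. Here $\mathbb X$ is the torus $\mathbb Z_{n+1}^2$, the cylinder $\mathbb Z\times\mathbb Z_{n+1}$, or, for one-dimensional filters, $\mathbb Z$. Write
$$A_{s,t}=L_t\cdots L_{s+1},\qquad A_{t,t}=I,\qquad A=A_{0,M}.$$
Let $P_R$ be the coordinate projection onto $R\subset\mathbb X$. A *wall* is a sequence $W=(W_1,\dots,W_M)$ of finite subsets of $\mathbb X$. Zero padding along $W$ gives the operator
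$$B^W=(I-P_{W_M})L_M\cdots(I-P_{W_1})L_1 .$$
For $y\in W_s$, $x\in W_t$ and $z\in\mathbb X$, define the matrices
$$X_{z,(s,y)}=A_{s,M}(z,y),\qquad G_{(t,x),(s,y)}=\mathbf 1_{s\le t}\,A_{s,t}(x,y),\qquad Y_{(t,x),z}=A_{0,t}(x,z).$$

**Lemma 1.** *We have $\det G=1$ and $A-B^W=XG^{-1}Y$.*

The entries of $X$, $G$ and $Y$ involve only unpadded convolutions. The identity $\det G=1$ will control the small singular values of $G$ through its large ones.

## 3 Asymptotic Spectral Analysis

Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences. The proofs are in Section 6.

### 3.1 Range of Validity

**Theorem 1.** *For $n\ge2$ and $1\le M\le n^{4/3}$,*
$$\mathbb E D_{n,M}\le C\Big(\frac{M^{3/4}}n+\min\Big\{\frac Mn,\;M^{-1/4}\Big\}\Big).$$

The minimum is at most $n^{-1/5}$, so the error vanishes whenever $M=o(n^{4/3})$.

**Remark 1.** The proof includes the elementary bound $D_{n,M}\le CM/n$ for arbitrary filters. For $F_t=e^{i\omega_1}$ we have $D_{n,M}=\min\{M/n,1\}$. Some assumption on the filters is therefore needed to pass depth $n$.

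### 3.2 Frequency Conversion

Consider one-dimensional filters $a_t(z)=\alpha_tz^{-1}+\beta_t+\gamma_tz$ with i.i.d. complex Gaussian coefficients, normalized as above. Let $P=P_{[0,\infty)}$ on $\ell^2(\mathbb Z)$, and put
$$B_{s,t}=PL_tP\cdots PL_{s+1}P,\qquad B_{t,t}=P,\qquad B=B_{0,M}.$$
Let $\Pi_+$ and $\Pi_-$ project onto the frequency arcs $I_+=[-\pi/4,\pi/4]$ and $I_-=\pi+I_+$. Without a boundary these bands do not interact, since $\Pi_-A\Pi_+=0$.

**Theorem 2.** *For all sufficiently large $M$, with probability at least $c$, the operator $\Pi_-B\Pi_+$ has at least $cM^{3/4}$ singular values greater than $e^{-C\sqrt M}$.*

The proof reverses short blocks of layers. A reversal preserves both the law of the network and the product of its densities, but it changes the operator at the boundary.

### 3.3 The Lower Bound

**Theorem 3.** *There are constants $c,M_0>0$ such that, for $M_0\le M\le cn^{4/3}$,*
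$$\mathbb P\Big(\#\big\{j:\sigma_j(T)>e^{\sqrt M}\,\|F\|_\infty\big\}\ge c\,nM^{3/4}\Big)\ge c .$$

On this event $D_{n,M}\ge cM^{3/4}/n$. Together with Theorem 1, this gives our main conclusion.

**Corollary 1.** *For large $n$ and $n\le M\le cn^{4/3}$,*
$$c\,\frac{M^{3/4}}n\le\mathbb E D_{n,M}\le C\,\frac{M^{3/4}}n .$$
*Along any sequence of depths $M\le cn^{4/3}$, we have $D_{n,M}\to0$ in probability if and only if $M=o(n^{4/3})$.*

**Remark 2.** The exponent has a heuristic explanation in the style of Imry and Ma [14]. The logarithmic gain at a given frequency fluctuates by $\sqrt M$. A signal can therefore gain a factor of about $e^{\sqrt M}$ by using one frequency in the early layers and another in the late layers. It can change frequency only at the boundary, and reaching the boundary from distance $x$ costs about $e^{-x^2/M}$. Gain and cost balance at $x=M^{3/4}$.

## 4 Conclusion

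At complex Gaussian initialization, the multi-layer description of [1] extends from fixed depth to depth $o(n^{4/3})$. This range cannot be enlarged to $M\le\varepsilon n^{4/3}$ for any $\varepsilon>0$. For small $\varepsilon$, with probability bounded away from zero, a positive proportion of the singular values at that depth exceeds the largest predicted value by the factor $e^{\sqrt M}$.

# Appendix

Section 5 fixes notation, Section 6 contains the proofs, and Section 7 discusses the scope of the results.

## 5 Notations and Preliminaries

### 5.1 Notations and Definitions

We write
$$K=M^{3/4},\qquad\delta=M^{-1/4}.$$
Distances on $\mathbb X$ and on the frequency torus come from the maximum norm. The grid $(2\pi/q)\mathbb Z_q^d$ is denoted by $\Gamma_q$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.

For a bounded operator $H$, let $N(H;\lambda)$ be the least rank of an operator within distance $\lambda$ of $H$. It equals the rank of the spectral projection of $|H|$ on $(\lambda,\infty)$. For $H$ of finite rank, put
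$$\Delta(H)=\sum_j\log(1+\sigma_j(H)).$$
For $H$ with finitely many columns, put $\operatorname{vol}H=\det(H^*H)^{1/2}$, with value $1$ if there are no columns. Then $\operatorname{vol}[H\ H']=\operatorname{vol}H\cdot\operatorname{vol}(QH')$, where $Q$ projects onto the orthogonal complement of the range of $H$.

We will also perturb the law of the weights. Independent filters on $\{-1,0,1\}^d$, $d\in\{1,2\}$, are *$\eta$-admissible*, for $0\le\eta\le1/10$, if each is centered circular Gaussian with covariance $s_d^2(I+H_t)$ and $\|H_t\|\le\eta$. Here $s_d^2$ is the variance that normalizes the i.i.d. model. Fixing $\omega_2$ in two-dimensional $\eta$-admissible filters gives one-dimensional $\eta$-admissible filters.

### 5.2 Classical Results

Neither $N$ nor $\Delta$ increases under multiplication by a contraction. Directly from the definition,
$$N(H+H';\lambda+\lambda')\ \text{ and }\ N(HH';\lambda\lambda')\quad\text{are at most}\quad N(H;\lambda)+N(H';\lambda').\tag{1}$$
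Rotfel'd's inequality for sums and Horn's inequality for products [15] give
$$\Delta(H+H')\le\Delta(H)+\Delta(H'),\qquad\Delta(HH')\le\Delta(H)+\Delta(H').\tag{2}$$
Also, $\Delta(H^{-1})=\Delta(H)$ when $|\det H|=1$. For $u>0$ we have
$$N(H;e^u)\le\frac{\Delta(H)}u,\qquad N(H;e^{-u})\le\frac{\Delta(e^{2u}H)}u.\tag{3}$$
If $H$ has rank $k$, then
$$k-N(H;e^{-u})\le\frac1u\Big(\Delta(H)-\sum_{j\le k}\log\sigma_j(H)\Big).\tag{4}$$

We use four further facts.

**(A) Jensen's inequality for polynomials.** Suppose one monomial of a polynomial $p$ has maximal degree in every variable. Then the average of $\log|p|$ over the unit torus is at least the logarithm of the modulus of that monomial's coefficient.

**(B) Szegő's inequality** [16, Chapter 6]. For a smooth real function $f$ on the circle, the $k\times k$ Toeplitz matrix with symbol $e^f$ has log-determinant at most $k\hat f(0)+\sum_{j\ge1}j|\hat f(j)|^2$. The last sum is at most $C\iint|f(\omega)-f(\omega')|^2|\omega-\omega'|^{-2}\,d\omega\,d\omega'$.

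**(C) Schur polynomials** [17]. Let $p_u(z)=\prod_{j=1}^J(1+u_jz)$. Let $U_u$ be the $(J+r)\times r$ matrix whose columns are the coefficients of $p_u,zp_u,\dots,z^{r-1}p_u$. By the dual Jacobi–Trudi identity, its maximal minors are distinct Schur polynomials. They are orthonormal when $u$ is the spectrum of a Haar unitary matrix. Averaging $\operatorname{vol}(RU_u)^2$ shows that, for any operator $R$ with domain $\mathbb C^{J+r}$, some $u$ with all $|u_j|=1$ satisfies
$$\operatorname{vol}(RU_u)\ge\sigma_1(R)\cdots\sigma_r(R).$$

**(D) The Kolmogorov–Rogozin inequality** [18]. Suppose each of $M$ independent variables has probability at most $1-c$ of lying in any given interval of length $h$. Then their sum has probability $O_c(M^{-1/2})$ of lying in any such interval.

## 6 Proofs of Main Theorems

### 6.1 Proof of Lemmas

*Proof of Lemma 1.* The matrix $G$ is block lower triangular with identity diagonal blocks. The padded evolution is $u_t=L_tu_{t-1}-g_t$, where $g_t$ is supported on $W_t$ and makes $u_t$ vanish there. Hence $u_t=A_{0,t}u_0-\sum_{s\le t}A_{s,t}g_s$. The vanishing conditions read $Gg=Yu_0$, and $u_M=Au_0-Xg$. ∎

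For an interval $I$ of layers, let $Z_I$ be the least number $Z\ge\sqrt{|I|}$ such that
$$\sum_{x\in\mathbb Z^d}|k(x)|\,e^{|I|^{-1/4}|x|}\le e^{Z}$$
for the kernel $k$ of every product of consecutive filters in $I$.

**Lemma 2.** *Let $F_1,\dots,F_m$ be $\eta$-admissible, and fix $a\in[-1,1]^d$. Let $U_t(\omega)$ be $\sum_{s\le t}\log|F_s(\omega-ia)|$ minus its mean. Then:*

(a) $\mathbb E|U_m(\omega)-U_m(\omega')|^2\le Cm|\omega-\omega'|^{3/2}$.

(b) $\big\|\max_t\max_{\Gamma_q}|U_t|\big\|_4\le C(\sqrt m+m^{1/4}\log2q)$. *If $d=1$, then also* $\big\|\max_t\sup_\omega|U_t|\big\|_4\le C\sqrt m$.

(c) $\|Z_{[1,m]}\|_4\le C(\sqrt m+\eta m)$.

*Proof.* Let $g(\omega)$ be one factor $F_t(\omega-ia)$ divided by its standard deviation. Let $\rho$ be the modulus of the correlation of $g(\omega)$ and $g(\omega')$, and put $s=\sqrt{1-\rho^2}$. Then $s\le Ch$, where $h=|\omega-\omega'|$.

The increment $\xi=\log|g(\omega')/g(\omega)|$ is symmetric, and
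$$\xi\overset{d}{=}\log|\rho+s\zeta|,\tag{5}$$
where $\zeta$ is a ratio of independent standard complex Gaussians. Since $\mathbb P(|\zeta|>v)=(1+v^2)^{-1}$, we get $\mathbb P(|\xi|>v)\le2s^2(e^v-1)^{-2}$. Therefore $\mathbb E\xi^2\le Ch^{3/2}$ and $\mathbb E\xi^4\le Ch^2$. This proves (a). By independence and Doob's inequality,
$$\mathbb E\max_t|U_t(\omega)-U_t(\omega')|^4\le C(m^2h^3+mh^2).$$

Join each grid point to $0$ by successively rounding its indices down to multiples of $2,4,8,\dots$. At scale $h$ there are $O(h^{-d})$ links. The largest increment over these links has $L^4$ norm at most $C(m^2h^{3-d}+mh^{2-d})^{1/4}$. Summing over the scales, and adding the $O(\sqrt m)$ contribution at $0$, gives the first bound in (b). For $d=1$ the sum converges over all dyadic scales, and $U_t$ is almost surely continuous. This gives the second bound.

For (c), take $a=\pm m^{-1/4}e_j$. Computing the variance gives $\mathbb E\log|F_t(\omega-ia)|\le C(\eta+m^{-1/2})$. Every coefficient of a trigonometric polynomial of degree at most $m$ in each variable is bounded by its maximum modulus on $\Gamma_{2m+1}$. Now apply (b) and sum over the at most $(2m+1)^d$ coefficients. ∎

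For a wall $W$, put $W_I=\bigcup_{t\in I}W_t$. Suppose that, for every interval $I$ and every $j\ge1$, at most $b$ sites have distance exactly $j$ from $W_I$. Let $\mathcal T$ consist of $[1,M]$ and the intervals obtained from it by repeated halving. For $u\ge0$, define
$$\Psi(u)=\sum_{I\in\mathcal T}\Big(|W_I|Z_I+b|I|^{1/4}Z_I^2\Big)+|W_{[1,M]}|\,u+bM^{1/4}u^2 .$$
If all $W_t$ equal one deterministic set of at most $b$ sites, Lemma 2(c) gives
$$\mathbb E\Psi(u)\le CbM^{1/4}\big(M+\eta^2M^2+u^2\big).\tag{6}$$

The next lemma is deterministic. Its exponential weights follow the method of Combes and Thomas [13].

**Lemma 3.**

(a) *We have $\Delta(e^uX)+\Delta(G)+\Delta(Y)\le C\Psi(u)$, and hence*
$$\Delta\big(e^u(A-B^W)\big)\le C\Psi(u).$$
*These bounds hold with the same $\Psi$ if every $L_t$ is replaced by $e^{\delta\varphi/2}L_te^{-\delta\varphi/2}$, where $\varphi:\mathbb X\to\mathbb R$ is 1-Lipschitz.*

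(b) *If $W'_t\subset W_t$ and $R$ has distance at least $h>0$ from every $W_t\setminus W'_t$, then*
$$N\big((B^{W'}-B^W)P_R;1\big)\le\frac{C\Psi(0)}{\delta h}.$$

*Proof.* (a) We treat the conjugated operators, which include the case $\varphi=0$. The matrix $G$ is the identity plus one block for each $I\in\mathcal T$ with $|I|\ge2$. This block has source times in the first half of $I$ and target times in the second half. It factors as $Y_IX_I$, where $X_I$ propagates from the wall to the middle time and $Y_I$ propagates from there back to the wall.

By the definition of $Z_I$, row $z$ of $X_I$ and column $z$ of $Y_I$ have norm at most
$$\exp\Big(2Z_I-\tfrac12|I|^{-1/4}\operatorname{dist}(z,W_I)\Big).$$
Here we used $\delta\le|I|^{-1/4}$, and $|I|\le e^{Z_I}$ to sum over times. For $v\ge1$,
$$\sum_z\log\Big(1+e^{\,v-|I|^{-1/4}\operatorname{dist}(z,W_I)/2}\Big)\le C\big(|W_I|v+b|I|^{1/4}v^2\big).$$
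Apply (2) first to the rows and columns, and then to the blocks. The singletons in $\mathcal T$ account for the identity. We obtain $\Delta(G)\le C\Psi(0)$.

The same estimate with $I=[1,M]$ and $v=2Z_I+u$ bounds $\Delta(e^uX)$ and $\Delta(Y)$. Finally, $\Delta(G^{-1})=\Delta(G)$ by Lemma 1.

(b) Let $X',G',Y'$ correspond to $W'$, and let $G_0$ consist of the rows of $G$ indexed by $W'$. Since $G_0G^{-1}Y=Y'$,
$$B^{W'}-B^W=(X-X'G'^{-1}G_0)\,G^{-1}Y.$$
The first factor has $\Delta\le C\Psi(0)$, and its columns indexed by $W'$ vanish.

Take $\varphi=\min\{\operatorname{dist}(\cdot,R),h\}$. Conjugation multiplies the remaining rows of $G^{-1}YP_R$ by $e^{\delta h/2}$. Part (a) therefore gives $\Delta\big(e^{\delta h/2}(B^{W'}-B^W)P_R\big)\le C\Psi(0)$. Conclude by (3). ∎

### 6.2 Proof of Theorem 1

Take $\mathbb X=\mathbb Z_{n+1}^2$ and $W_t=\{x_1=n\}\cup\{x_2=n\}$, with $b=Cn$. Let $\hat T$ be $T$ extended by zero. Then $\operatorname{rank}(B^W-\hat T)\le2n+1$. The singular values of $A$ are the values of $|F|$ on $\Gamma_{n+1}$.

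*Small depth.* By Lemma 1, $\operatorname{rank}(A-\hat T)\le CnM$. The set $\{|F|\le v\}$ meets each coordinate line in $O(M)$ arcs. Replacing $\mu$ by the grid measure, one coordinate at a time, thus changes its measure by $O(M/n)$. Hence $D_{n,M}\le CM/n$ for arbitrary filters. It remains to prove $\mathbb ED_{n,M}\le C(K/n+M^{-1/4})$ for $M\ge\sqrt n$.

*Comparison with the grid.* Put $u=\sqrt M+\max_{\Gamma_{n+1}}|\log|F||$. Lemma 2 gives $\mathbb Eu\le C\sqrt M$. By Lemma 3(a) and (3),
$$k:=N(A-\hat T;e^{-u})\le2n+1+\frac{C\Psi(2u)}u\le C\Big(\frac{\Psi(0)}{\sqrt M}+nM^{1/4}u\Big).$$
So $\mathbb Ek\le CnK$ by (6). Since $e^{-u}\le\sigma_{\min}(A)/e$, Weyl's inequalities give
$$\sigma_{j+k}(\hat T)\le e\,\sigma_j(A),\qquad\sigma_j(\hat T)\ge\sigma_{j+k}(A)/e.$$

Let $\epsilon_1$ be the measure of the set on which rounding $\omega$ to the nearest grid point changes $\log|F|$ by more than $1$. Let $\epsilon_2=\sup_y\mu\{|\log|F|-y|\le2\}$. The preceding inequalities imply
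$$D_{n,M}\le C\big(k/n^2+1/n+\epsilon_1+\epsilon_2\big).$$
By Lemma 2(a), $\mathbb E\epsilon_1\le CMn^{-3/2}\le CK/n$.

*Anti-concentration.* In (5) we now have $\rho=\prod_{j=1}^2|1+2\cos(\omega_j-\omega_j')|/3$, so $s\ge c|\omega-\omega'|$. If $\operatorname{Re}\zeta\ge2$, then $\xi\ge\log(1+s)\ge s/2$. Since $\xi$ is symmetric, (D) applies with $h=s/2$. Covering $[-4,4]$ by intervals of this length gives
$$\mathbb P\big(\big|\log|F(\omega)/F(\omega')|\big|\le4\big)\le\frac{C}{|\omega-\omega'|\sqrt M}.$$
Integrating over $\omega$ and $\omega'$ yields $\mathbb E\epsilon_2^2\le CM^{-1/2}$. ∎

### 6.3 Proof of Theorem 2

We work in one dimension with i.i.d. filters, and $M$ is large. Let $v_t=B_{t,M}e_0$ be the response to an impulse inserted at the boundary after layer $t$. For a set $S$ of times, let $V_S$ have the columns $v_t$, $t\in S$. We first find about $K$ quantitatively independent responses.

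**Lemma 4.** *There is a random set $S\subset[1,M]$, unchanged by the rotations $a_t(z)\mapsto a_t(e^{i\theta_t}z)$, such that:*

(a) $\mathbb P(t\in S)\ge c\delta$ *for every $t$, and* $\big\||S\cap I|\big\|_2\le C(\delta|I|+\sqrt{|I|})$ *for every interval $I$;*

(b) $\mathbb E\big[|S|-N(V_S;e^{-u\sqrt M})\big]\le CK/u$ *for every $u>0$.*

*Proof.* **The set $S$.** Put $\tau=\delta/4$ and $\tilde a_t(z)=a_t(e^\tau z)$. Let $\nu_t\in\{-1,0,1\}$ be the winding number of $\tilde a_t$ on the unit circle. The expected circle average of $\log|\tilde a_t|$ is
$$h(\tau)=\tfrac12\log\frac{1+2\cosh2\tau}3.$$
Jensen's formula gives $\mathbb E\nu_t=h'(\tau)$, which is of order $\delta$. It also shows that the logarithmic moduli of the roots have the bounded intensity $h''$. Define
$$w_t=\sum_{s\le t}\nu_s,\qquad\ell_t=\min_{t\le s\le M}w_s,\qquad S=\{t:\ell_t>\ell_{t-1}\}.$$
For $t\in S$ we have $w_t=\ell_t=\ell_{t-1}+1$.

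Extend the walk to infinite time. Its future minimum grows at rate $\mathbb E\nu_1$, by unit steps, exactly at those $t$ for which $w_s>w_{t-1}$ for all $s\ge t$. By the ergodic theorem this event has probability $\mathbb E\nu_1$, and it implies $t\in S$. Moreover, $|S\cap(s,t]|=\ell_t-\ell_s$ is at most the oscillation of $w$ on $[s,t]$. Doob's inequality completes the proof of (a).

**A determinant.** Put $n_*=2M+1$, $k_t=n_*+\ell_t$ and $\tilde L_t=e^{\tau x}L_te^{-\tau x}$. Start with the $k_0$ columns $e_y$, $y\in R_0:=[-\ell_0,n_*)$. At time $t$, apply $P_{[0,n_*+w_t)}\tilde L_t$ to every column, and then append $e_0$ if $t\in S$.

At time $M$ we have a square matrix of order $n_*+w_M$. Call its determinant $\mathcal Z$. The appended columns never reach the right cutoff, so
$$|\mathcal Z|\le\operatorname{vol}(e^{\tau x}V_S)\cdot\operatorname{vol}(\tilde B^W|_{R_0}),\tag{7}$$
where $W_t=\{-1,\;n_*+w_t,\;n_*+w_t+1\}$ and tildes refer to the layers $\tilde L_t$. For this wall we may take $b=4$, and $\||W_I|\|_2\le C|I|^{3/4}$. Hence $\mathbb E\Psi(0)\le CM^{5/4}$.

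Let $g_t$ be the circle average of $\log|\tilde a_t|$. Put
$$g=\sum_tg_t,\qquad\Upsilon=\max_{0\le s\le M}\ \sup_{|z|=1}\Big|\sum_{t>s}\log|\tilde a_t(z)|\Big|.$$
Since $Mh(\tau)\le C\sqrt M$, Lemma 2(b) gives $\|\Upsilon\|_4\le C\sqrt M$.

**A lower bound for $\mathcal Z$.** Expand $\mathcal Z$ by the Cauchy–Binet formula. Its terms are indexed by the sets of occupied sites at the intermediate times.

Rotate the layers by independent uniform angles $\theta_t$. This preserves their law and the walk $w$. Up to a common phase, each term is multiplied by
$$\prod_{t<M}q_t^{\Sigma_t},\qquad q_t=e^{i(\theta_t-\theta_{t+1})},$$
where $\Sigma_t$ is the sum of the occupied sites at time $t$. The $q_t$ are independent and uniform.

Exactly one term maximizes every $\Sigma_t$. It is the term whose occupied sets $[w_t-\ell_t,\;n_*+w_t)$ are packed against the right cutoff. Up to sign, its coefficient is the product over $t$ of the Toeplitz determinants of order $k_{t-1}$ with symbols $z^{-\nu_t}\tilde a_t(z)$.

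If $\nu_t=\pm1$, the matrix of order $k$ is triangular, and its determinant has modulus $e^{kg_t}$. If $\nu_t=0$, let the roots satisfy $|\rho_1|<1<|\rho_2|$. The three-term recurrence gives the modulus
$$e^{kg_t}\,\frac{|1-(\rho_1/\rho_2)^{k+1}|}{|1-\rho_1/\rho_2|}\ \ge\ e^{kg_t}\,\frac{1-|\rho_1|}2 .$$
By the bounded root intensity, the last factor contributes at least $-C$ to the expected logarithm. Also,
$$\sum_tk_{t-1}g_t=k_0g+\sum_{s\in S}\sum_{t>s}g_t\ge k_0g-|S|\Upsilon.$$
Fact (A) and part (a) now give
$$\mathbb E\log|\mathcal Z|\ge\mathbb E[k_0g]-CM^{5/4}.\tag{8}$$

**The second factor in (7).** Let $H=\tilde A|_{R_0}$. Its Gram matrix is Toeplitz with symbol $\prod_t|\tilde a_t|^2$. By (B) and Lemma 2(a),
$$\mathbb E\log\operatorname{vol}H\le\mathbb E[k_0g]+CM.$$
The operator $H|H|^{-1}$ is an isometry, and $\||H|^{-1}\|\le e^\Upsilon$. Therefore
$$\log\operatorname{vol}(\tilde B^W|_{R_0})\le\log\operatorname{vol}H+\Delta\big(e^\Upsilon(\tilde A-\tilde B^W)\big).$$
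Lemma 3(a) with $\varphi=x/2$ bounds the last term by $C\Psi(\Upsilon)$, whose mean is $O(M^{5/4})$. The terms $\mathbb E[k_0g]$ cancel when we combine this with (7) and (8). We get
$$\mathbb E\log\operatorname{vol}(e^{\tau x}V_S)\ge-CM^{5/4}.\tag{9}$$

**Removing the weight.** Let $X$ and $G$ now correspond to the wall $\{-1\}$. As in Lemma 1,
$$v_t=A_{t,M}e_0-XG^{-1}y_t,\qquad y_t(s)=\mathbf 1_{s>t}A_{t,s}(-1,0).$$
The matrices $[A_{t,M}e_0]_t$, $X$, $G$ and $[y_t]_t$ are submatrices of those for the wall $\{-1,0\}$. Lemma 3(a), with $\varphi=0$ and with $\varphi=x$, gives
$$\mathbb E\Delta(V_S)+\mathbb E\Delta(e^{2\tau x}V_S)\le CM^{5/4}.$$
By the Cauchy–Binet formula and the Cauchy–Schwarz inequality,
$$\operatorname{vol}(e^{\tau x}V_S)^2\le\operatorname{vol}(V_S)\,\operatorname{vol}(e^{2\tau x}V_S).$$
Since $\log\operatorname{vol}\le\Delta$, (9) implies $\mathbb E\log\operatorname{vol}V_S\ge-CM^{5/4}$. Part (b) follows from (4). ∎

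We next pass from the random times $S$ to deterministic ones. Put
$$J=\lceil\sqrt M\rceil,\qquad p=\lfloor\sqrt M/3\rfloor,\qquad r=\lfloor\vartheta M^{1/4}\rfloor,$$
where $\vartheta\in(0,1)$ is a small constant. Choose $p$ *blocks* of $r+1$ consecutive layers, ending at times $t_1<\dots<t_p$. Leave at least $J$ layers between consecutive blocks and at both ends.

Let $\Pi$ be either $\Pi_+$ or $\Pi_-$, and put $H_i=\Pi B_{t_i,M}|_{[0,r)}$. Let $Q_i$ project onto the orthogonal complement of the ranges of all $H_j$ with $j>i$.

**Lemma 5.** *For a suitable absolute $\vartheta$, the event*
$$\operatorname{vol}(Q_iH_i)\ge e^{-Cr\sqrt M}\tag{10}$$
*has probability at least $c$ for at least $3p/4$ indices $i$.*

*Proof.* Let $R_i=Q_i\Pi B_{t_i+J,M}|_{[0,J+r)}$. This operator depends only on the layers after time $t_i+J$. Call $i$ *rich* if $\sigma_r(R_i)>\lambda:=e^{-C'\sqrt M}$, where $C'$ is chosen below.

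**Most indices are rich with positive probability.** Fix any deterministic set $\mathcal B$ of at least $p/4$ indices. Put $S_i=S\cap(t_i,t_i+J]$ and $S_{\mathcal B}=\bigcup_{i\in\mathcal B}S_i$. Lemma 4(a) gives
$$\mathbb E|S_{\mathcal B}|\ge c_1K,\qquad\||S_i|\|_2\le CM^{1/4},$$
with constants independent of $\vartheta$.

Deleting a column lowers $N$ by at most one. By Lemma 4(b), a large constant $u$ therefore satisfies $\mathbb EN(V_{S_{\mathcal B}};e^{-u\sqrt M})\ge c_1K/2$.

The four quarter-turn rotations of $\Pi$ sum to the identity. Rotating all the layers by a quarter turn permutes these bands and preserves both $S$ and the law. So (1) gives
$$\mathbb EN\big(\Pi V_{S_{\mathcal B}};\tfrac14e^{-u\sqrt M}\big)\ge c_1K/8.\tag{11}$$

For $t\in S_i$, the vector $B_{t,t_i+J}e_0$ is supported in $[0,J)$. Its norm is at most
$$\Xi_i=\prod_{t_i<s\le t_i+J}(1+\|L_s\|).$$
Since $\mathbb E\Xi_i\le C^J$, all $\Xi_i$ are at most $e^{C\sqrt M}$ outside an event of probability $1/M$.

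If $i$ is not rich, then $R_i$ is within $\lambda$ of an operator of rank less than $r$. The ranges of these operators and of all the $H_j$ span a space of dimension at most $2pr$. Each column $\Pi v_t$ with $t\in S_i$ and $i$ not rich lies within $\lambda\Xi_i$ of this space. For large $C'$, outside the exceptional event, we conclude that
$$N\big(\Pi V_{S_{\mathcal B}};\tfrac14e^{-u\sqrt M}\big)\le2pr+\sum_{i\in\mathcal B}|S_i|\,\mathbf 1_{i\text{ rich}}.$$

The exceptional event contributes at most $1$ to (11), and $2pr\le\vartheta K$. Choose $\vartheta\le c_1/32$. By the Cauchy–Schwarz inequality,
$$c_1K/16\le CM^{1/4}\sum_{i\in\mathcal B}\mathbb P(i\text{ rich})^{1/2}.$$
Thus some $i\in\mathcal B$ is rich with probability at least $c$. As $\mathcal B$ was arbitrary, this holds for at least $3p/4$ indices.

**A rich index satisfies (10) with conditional probability at least $1/2$.** Condition on the layers after time $t_i+J$, with $i$ rich. Put $\pi_i=\sigma_1(R_i)\cdots\sigma_r(R_i)$, so that $\pi_i\ge\lambda^r$. The quantity
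$$\operatorname{vol}(Q_iH_i)=\operatorname{vol}\big(R_iB_{t_i,t_i+J}|_{[0,r)}\big)$$
is at most $\pi_i\Xi_i^r$. It is the norm of a vector-valued polynomial that is homogeneous of degree $r$ in each of the $J$ layers in $(t_i,t_i+J]$.

Let $f$ be such a polynomial in one layer $a\in\mathbb C^3$, and let $e\in\mathbb C^3$ be a unit vector. Write $a=a_0e+a_\perp$. The function $z\mapsto\log\|f(a_0e+za_\perp)\|$ is subharmonic, and $a_\perp$ is circularly symmetric and independent of $a_0$. Hence
$$\mathbb E\log\|f(a)\|\ge\mathbb E\log\|f(a_0e)\|\ge\log\|f(e)\|-Cr.$$
Apply this to the $J$ layers in turn, with the unit filters $(1+u_jz)/\sqrt2$ supplied by (C). We obtain
$$\mathbb E\log\operatorname{vol}(Q_iH_i)\ge\log\pi_i-CrJ.$$
The nonnegative variable $\log(\pi_i\Xi_i^r)-\log\operatorname{vol}(Q_iH_i)$ thus has conditional mean at most $CrJ$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 2.* Let $\mathcal E_i^{\rm out}$ be the event (10) with $\Pi=\Pi_-$. It depends only on the layers after block $i$.

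Transposition reverses the order of the layers and exchanges $\alpha_t$ with $\gamma_t$. It preserves the law, and $\Pi_+^{\mathsf T}=\Pi_+$. Let $\mathcal E_i^{\rm in}$ be the event (10) for the same block in the transposed network, with $\Pi=\Pi_+$. It depends only on the layers before block $i$. By Lemma 5, both events have probability at least $c$ for at least $p/2$ indices.

**The effect of a reversal.** Let $\Theta_i$ be the half-line product of block $i$ minus the product of the same layers in reverse order. Number these layers $1,\dots,r+1$.

Full-line convolutions commute, so only paths that visit $-1$ contribute to $\Theta_i(x,y)$. Such a path needs at least $x+y+2$ steps. Hence $\Theta_i(x,y)=0$ for $x+y\ge r$, and $\Theta_i$ is an anti-triangular $r\times r$ matrix. When $x+y=r-1$ the path is unique, and
$$\Theta_i(x,y)=\alpha_{r+1}\cdots\alpha_{r+1-y}\,\gamma_{r-y}\cdots\gamma_1-\alpha_1\cdots\alpha_{y+1}\,\gamma_{y+2}\cdots\gamma_{r+1}.$$
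Only the second monomial contains $\alpha_1$. Averaging over its phase gives $\mathbb E\log|\Theta_i(x,y)|\ge-Cr$. Clearly also $\mathbb E\log^+|\Theta_i(x,y)|\le Cr$. Consequently,
$$\sum_i\mathbb E\log^-|\det\Theta_i|\le Cpr^2\le CM.\tag{12}$$

**A coupling.** For $i=1,\dots,p$ in this order, reverse block $i$ if the current sequence of layers lies in $\mathcal E_i^{\rm in}\cap\mathcal E_i^{\rm out}$. This condition does not involve block $i$, so every step preserves the law.

Let $\mathcal I$ be the set of reversed blocks, and mark the final network with primes. Then $B'$ has the law of $B$, and $\mathbb P(i\in\mathcal I)=\mathbb P(\mathcal E_i^{\rm in})\,\mathbb P(\mathcal E_i^{\rm out})$. Thus $k:=r|\mathcal I|$ satisfies $k\le K$ and $\mathbb Ek\ge cK$.

At step $i$, the later layers are still the original ones and the earlier layers are already final. Telescoping gives
$$E:=\Pi_-(B-B')\Pi_+=\sum_{i\in\mathcal I}\big(\Pi_-B_{t_i,M}\big)\,\Theta_i\,\big(B'_{0,t_i-r-1}\Pi_+\big).$$
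So $E=H^{\rm out}\operatorname{diag}(\Theta_i)_{i\in\mathcal I}\,(H^{\rm in})^{\mathsf T}$, where $H^{\rm out}$ and $H^{\rm in}$ each have $k$ columns.

By (10), both matrices have volume at least $e^{-Ck\sqrt M}$. Indeed, projecting away only the selected blocks leaves at least as much volume as projecting away all the blocks used in $Q_i$. Hence $E$ has rank $k$ almost surely, and
$$\prod_{j\le k}\sigma_j(E)\ge e^{-Ck\sqrt M}\prod_{i\in\mathcal I}|\det\Theta_i|.$$

The two networks have the same full-line product $A$. Lemma 3(a) therefore gives $\mathbb E\Delta(E)\le CM^{5/4}$. By (4) and (12), a large constant $u$ satisfies
$$\mathbb EN(E;e^{-u\sqrt M})\ge\mathbb Ek-CK/u\ge cK.$$
Since $E$ has rank at most $K$ and $B'$ has the law of $B$, (1) implies
$$\mathbb E\min\big\{K,\ N(\Pi_-B\Pi_+;\tfrac12e^{-u\sqrt M})\big\}\ge cK.$$
This proves the theorem. ∎

### 6.4 Proof of Theorem 3

We bias the first layers to amplify $I_+$ and the last layers to amplify $I_-$. The two biases cancel in $F$, but the converted modes gain from both.

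**Step 1: a change of measure.** The constants $\kappa$ (large) and $\varepsilon<1/4$ (small) are chosen below, in this order, and then $M$ is taken sufficiently large. Put
$$m=\lfloor\varepsilon M\rfloor,\qquad\eta=20\kappa\sqrt M/m.$$
Define a Gaussian law $\mathbb Q$ by giving the weights $f_{t,(0,0)}$ and $f_{t,(1,0)}$ correlation $+\eta$ in the first $m$ layers and $-\eta$ in the last $m$ layers. All other covariances are unchanged. The filters are $\eta$-admissible, and in the two outer groups
$$\mathbb E_{\mathbb Q}\log|F_t(\omega)|=\tfrac12\log\big(1\pm\tfrac29\eta\cos\omega_1\big).\tag{13}$$
A Gaussian integration gives
$$\mathbb E_{\mathbb P}\Big[\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2\Big]=(1-\eta^2)^{-4m}\le e^{C\kappa^2/\varepsilon}.\tag{14}$$

Fix $\omega_2$. Write the resulting half-line product as $B=B_3B_2B_1$, according to the three groups of layers, and let $A_1,A_2,A_3$ be the full-line products. The middle group is i.i.d. and has at least $M/2$ layers. Theorem 2 gives absolute constants $c_0,C_0$ such that
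$$\mathbb Q\Big(N(\Pi_-B_2\Pi_+;e^{-C_0\sqrt M})\ge c_0K\Big)\ge c_0.\tag{15}$$

By (13), $\mathbb E_{\mathbb Q}\log|F(\omega)|\le0$ for all $\omega$. Also $\|F\|_\infty\le(2M+1)^2\max_{\Gamma_{2M+1}}|F|$. Lemma 2(b) gives a constant $C_1$, independent of $\kappa$ and $\varepsilon$, with
$$\mathbb Q\big(\|F\|_\infty\le e^{C_1\sqrt M}\big)\ge1-c_0/8.\tag{16}$$
Fix $\kappa=(C_0+C_1+3)/2$, and put $\Lambda=\frac12e^{(C_1+3)\sqrt M}$.

**Step 2: large singular values on the half-line.** By Lemma 2(c), Lemma 3(a), (1) and (3), there is an absolute constant $u_1$ such that
$$N(B_2;e^{u_1\sqrt M})\le c_0K/12\tag{17}$$
with $\mathbb Q$-probability at least $1-c_0/4$. Put $u=u_1+C_0+1$.

Apply Lemma 3(a), (3) and (6) to the two outer groups, using transposition for the first. The expectation under $\mathbb Q$ of
$$N(B_1-PA_1;e^{-u\sqrt M})+N(B_3-A_3P;e^{-u\sqrt M})\tag{18}$$
is at most $C\varepsilon^{1/4}(1+\kappa^2+u^2)K$.

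Identify each $A_j$ with its symbol. By (13), the means of $\log|A_1|$ on $I_+$ and of $\log|A_3|$ on $I_-$ are at least $1.4\kappa\sqrt M$. By Lemma 2(b), their uniform fluctuations have $L^4$ norm $O(\sqrt{\varepsilon M})$.

We can therefore fix $\varepsilon$ so that the following hold together with $\mathbb Q$-probability at least $1-c_0/4$:

- the quantity (18) is at most $c_0K/8$;
- the multipliers $\Phi_1=\mathbf 1_{I_+}/A_1$ and $\Phi_3=\mathbf 1_{I_-}/A_3$ have norm at most $e^{-\kappa\sqrt M}$.

Suppose these two properties, (17), and the event in (15) all hold. Put $E_1=(B_1-PA_1)\Phi_1$ and $E_3=\Phi_3(B_3-A_3P)$. Then
$$\Phi_3B\Phi_1-\Pi_-B_2\Pi_+=E_3B_2\Pi_++\Pi_-B_2E_1+E_3B_2E_1 .$$
By (1), the right side is within $3e^{-(C_0+1)\sqrt M}$ of an operator of rank at most $c_0K/2$. Hence $N(\Phi_3B\Phi_1;\frac12e^{-C_0\sqrt M})\ge c_0K/2$. Using the norms of $\Phi_1$ and $\Phi_3$, we obtain
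$$\mathbb Q\big(N(B;\Lambda)\ge c_0K/2\big)\ge c_0/2\qquad\text{for every fixed }\omega_2.\tag{19}$$

**Step 3: the cylinder.** On $\mathbb Z\times\mathbb Z_{n+1}$, take the wall $W'=\{x_1=-1\}$, and let $\mathcal H=B^{W'}P_{\{x_1\ge0\}}$. The Fourier transform in $x_2$ splits $\mathcal H$ into $n+1$ half-line products.

By (19), with $\mathbb Q$-probability at least $c_0/4$, a fraction at least $c_0/4$ of these products satisfy the event in (19). Together with (16), the event
$$N(\mathcal H;\Lambda)\ge c_0^2\,nK/8\quad\text{and}\quad\|F\|_\infty\le e^{C_1\sqrt M}\tag{20}$$
has $\mathbb Q$-probability at least $c_0/8$. By (14) and the Cauchy–Schwarz inequality, its $\mathbb P$-probability is at least an absolute constant $p_0>0$. From now on we work under $\mathbb P$.

**Step 4: the square.** Let
$$W=W'\cup\{x_1=n\}\cup\{x_2=n,\ 0\le x_1<n\}.$$
On inputs supported in the square $[0,n)^2$, the operator $B^W$ acts as $T$. Define
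$$R=\{0\le x_1<n/2,\ n/4\le x_2\le3n/4\},\qquad R_\infty=\{x_1\ge n/2\}.$$
Apply Lemma 3(b), with $h=n/4$ and $b=Cn$, to the pairs $W'\subset W$ and $\emptyset\subset W'$. Both
$$N\big((B^{W'}-B^W)P_R;1\big)\quad\text{and}\quad N\big((A-B^{W'})P_{R_\infty};1\big)$$
have mean at most $CnM^{5/4}/(\delta n)=CK^2$. Hence, for an absolute $C_2$, with probability at least $p_0/2$ both are at most $C_2K^2$ and (20) holds. We work on this event.

Since $\|A\|+1\le\Lambda/4$, we have $N(\mathcal HP_{R_\infty};\Lambda/4)\le C_2K^2$. The strip $\{0\le x_1<n/2\}$ can be partitioned into three sets, each contained in a translate of $R$ in the $x_2$ direction. These translations commute with $\mathcal H$. By (1),
$$c_0^2\,nK/8\le3N(\mathcal HP_R;\Lambda/4)+C_2K^2\le3N(T;\Lambda/8)+4C_2K^2 .$$
If $K/n$ is below a small absolute constant, then $N(T;\Lambda/8)\ge cnK$. Finally, $\Lambda/8\ge e^{\sqrt M}\|F\|_\infty$ on the event (20). ∎

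## 7 Extensions and Discussions

### 7.1 Larger Depth

Theorem 3 locates the first scale at which the spectral density description fails. We expect the failure to persist for all $M\ge cn^{4/3}$, but we do not prove this. Step 4 needs the sides of the image to be farther apart than $M^{3/4}$. The constants have not been optimized, and the results are asymptotic.

### 7.2 Other Initializations

The proofs use two features of the model. First, scalar convolutions commute, so reversing a block changes the network only at the boundary. This fails for general multi-channel filters. Second, complex Gaussian filters are invariant in law under rotations of frequency. For one channel with independent real Gaussian weights, $\mathbb E\log|F_t(\omega)|$ depends on $\omega$, and $\log|F|$ spreads over a range of order $M$ instead of $\sqrt M$. The depth limit in these two cases remains open and need not be $n^{4/3}$.
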